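# Secant Penalized BFGS Is Self-Correcting: Global Linear And Superlinear Convergence To The Optimal Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** The secant penalized BFGS (SP-BFGS) method of Irwin and Haber converges linearly to a neighborhood of the minimizer of an $m$-strongly convex function when gradient errors are bounded by $\bar\epsilon_g$. Their theorem confines the inverse Hessian approximations to a prescribed spectral interval, and its neighborhood grows with the squared ratio of the endpoints. In this paper, we remove the spectral hypothesis. With an explicit family of penalty parameters and a noise tolerant line search, SP-BFGS converges linearly to a neighborhood from every starting point and every positive definite initial matrix. For sufficiently small noise, and for all noise levels on quadratics, it reaches an optimality gap of $C\bar\epsilon_g^2/m$ with $C$ an absolute constant. No method can improve this order. If the Hessian is Lipschitz, then $O(\log(1/\bar\epsilon_g)/\log\log(1/\bar\epsilon_g))$ iterations suffice as $\bar\epsilon_g\to0$. The errors may be adversarial and need not diminish during the run.

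**Keywords** Quasi-Newton Methods · Secant Condition · Penalty Methods · Bounded Noise · Superlinear Convergence

## 1 Introduction

The BFGS method owes much of its success to its ability to repair a poor Hessian approximation. Powell [10] made this precise by following the trace and determinant of the approximation, and Byrd and Nocedal [3] combined the two into one potential function. That potential now yields explicit superlinear rates, both locally [12] and globally [7]. Still faster rates are available when Hessian information is used to select the curvature pairs [8]. All of these results assume exact gradients.

With noisy gradients, the difference measured over a short step can consist almost entirely of error. One remedy is to measure it over a longer interval. The authors of [14] prove that BFGS with such lengthening converges linearly to a neighborhood of the minimizer, and [13] makes the lengthening adaptive. Suppose that the dimension is $n$, the Hessian eigenvalues lie in $[m,M]$, and the function and gradient errors are at most $\bar\epsilon_f$ and $\bar\epsilon_g$. The guarantee in [14] then corresponds to an optimality gap of order $\Gamma(\bar\epsilon_g^2+M\bar\epsilon_f)/m$. Here $\Gamma$ is the inverse square of an angle bound, and $\Gamma\ge e^nM/m$ by [14, (3.30)].

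A second remedy is to penalize violations of the secant condition instead of forbidding them. This gives the SP-BFGS method of Irwin and Haber [6]. Their convergence result [6, Theorem 4] assumes, for all $k$, that

$$\psi I\preceq H_k\preceq\Psi I,\qquad \nabla\phi(x_k)^TH_kg_k\ge\psi\nabla\phi(x_k)^Tg_k, \tag{1}$$

where $\phi$ is the objective, $g_k$ the noisy gradient, and $H_k$ the inverse Hessian approximation. For a small fixed step, it gives a contraction factor of at best $1-(\psi/\Psi)^2m/M$, down to the gap $(\Psi/\psi)^2\bar\epsilon_g^2/(2m)$. The later analysis of the soft quasi-Newton update [2] also relies on uniform spectral bounds, as does the analysis of regularized methods with inexact function values in [5].

If (1) is to admit every possible inverse Hessian, then $\Psi/\psi\ge M/m$. The guarantee is then worse than that of gradient descent by a factor $(M/m)^2$ in both speed and accuracy. Irwin and Haber leave open whether an analysis in the style of [3] is possible for SP-BFGS [6, Section 5]. We give such an analysis. To our knowledge, it is the first to show that a BFGS type method with bounded, nonvanishing gradient errors reaches the optimal noise level at a superlinear rate from an arbitrary start.

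### 1.1 Contributions

1. In Section 2, we recall the SP-BFGS update and fix notation.
2. In Section 3, we write SP-BFGS exactly as a damped and rescaled BFGS update. We bound the rescaling by a quantity belonging to the *next* iteration.
3. In Section 4, we specify the penalty parameters and step sizes. The line search can run with or without function values.
4. In Section 5, we prove a self-correction inequality (Theorem 1). It gives global linear convergence without either condition in (1) (Theorem 2) and superlinear convergence to the noise level (Theorem 3 and Corollary 1). Proposition 1 shows that this level is optimal.
5. Section 6 states the limitations of these results.

## 2 Mathematical Background

In this section, we describe the problem and the quantities that enter the bounds.

### 2.1 SP-BFGS Setup

We minimize $\phi:\mathbb R^n\to\mathbb R$ using noisy gradients $g$ and, optionally, noisy function values $f$.

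**Assumption 1 (Strong Convexity).** $\phi\in C^2$ and $mI\preceq\nabla^2\phi(x)\preceq MI$ for all $x$, where $m>0$.

**Assumption 2 (Bounded Noise).** Every gradient evaluation satisfies $\|g(x)-\nabla\phi(x)\|_2\le\bar\epsilon_g$. Every function evaluation, if any are made, satisfies $|f(x)-\phi(x)|\le\bar\epsilon_f$.

Let $x^\star$ be the minimizer, $\phi^\star=\phi(x^\star)$, and $\Delta_k=\phi(x_k)-\phi^\star$. The iteration is

$$p_k=-H_kg_k,\qquad s_k=\alpha_kp_k,\qquad x_{k+1}=x_k+s_k,\qquad y_k=g_{k+1}-g_k .$$

For a penalty parameter $\beta_k\in(0,+\infty]$ and $B_k=H_k^{-1}$, define

$$
\begin{gathered}
q_k=g_k^TH_kg_k,\qquad \ell_k=-g_k^Ts_k=\alpha_kq_k,\qquad u_k=s_k^TB_ks_k=\alpha_k^2q_k,\\
t_k=s_k^Ty_k,\qquad \mu_k=1/\beta_k,\qquad D_k=t_k+\mu_k .
\end{gathered}\tag{2}
$$

When discussing one iteration, we drop the index $k$ and write $+$ for $k+1$. With $\gamma=1/(t+\mu)$ and $\omega=1/(t+2\mu)$, the SP-BFGS update [6, Theorem 1] is

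$$H_+=(I-\omega sy^T)H(I-\omega ys^T)+\big[\gamma+\omega(\gamma-\omega)y^THy\big]ss^T. \tag{3}$$

### 2.2 Measures Of Conditioning

Fix any $A\succ0$ and $\kappa\ge1$ such that

$$\kappa^{-1}A\preceq\nabla^2\phi(x)\preceq A\qquad\text{for all }x .$$

One can always take $A=MI$ and $\kappa=M/m$. For a quadratic, one can take $\kappa=1$.

Let $A_\star=\nabla^2\phi(x^\star)$. For $\rho>0$, let $\sigma(\rho)$ be the smallest $\sigma\ge0$ such that

$$(1+\sigma)^{-1}A_\star\preceq\nabla^2\phi(x)\preceq(1+\sigma)A_\star\qquad\text{whenever }\phi(x)-\phi^\star\le\rho .$$

By Assumption 1, this function is nondecreasing, is at most $M/m$, and tends to zero as $\rho\to0$.

For a weight matrix $W\succ0$, the potential of [3] is

$$P_W(B)=\operatorname{Tr}(W^{-1}B)-\log\det(W^{-1}B)-n\ \ge 0 .$$

We write $P_0=P_A(B_0)$ and $P_\star=P_{A_\star}(B_0)$. The use of one weight for the linear rate and another for the superlinear rate follows [7].

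## 3 SP-BFGS As A Damped BFGS Update

Irwin and Haber note that their update behaves somewhat like Powell damping [11]. In this section, we give the exact relationship.

**Lemma 1 (Damped Form Of The SP-BFGS Update).** *Let $H\succ0$, $g\ne0$, $\alpha>0$, $\mu\ge0$, and $D>0$. Define*

$$z=Bs=-\alpha g,\qquad w=y-\frac tu z,\qquad v=\omega\Big(y+\frac{2\mu}{u}z\Big),\qquad R=\frac{u+\mu+\mu u\omega^2w^THw}{D}.$$

*Then $H_+\succ0$, and*

$$B_+=B-\frac{zz^T}{u}+\frac uRvv^T,\qquad \det H_+=R\det H, \tag{4}$$

$$\frac{u+\mu}{D}\le R\le\frac1D\Big(u+\mu+\frac{\mu u\,q_+}{(\ell+2\mu)^2}\Big). \tag{5}$$

*Proof.* See Appendix A.

The term containing $w^THw$ is absent from BFGS, where $\mu=0$. It can be very large when $H$ is ill conditioned, which obstructs the classical determinant argument. By (5), however, a large value of this term forces $q_+$ to be large. The next update can then compensate for it.

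## 4 Algorithmic Framework

We now fill in the two choices left open in the minimization routine of [6]. Both depend on a single tolerance $\eta>0$, which can be read as a target optimality gap.

**Assumption 3 (Attainable Tolerance).** $\eta\ge64\bar\epsilon_g^2/m$. If function values are used, then also $\eta\ge\bar\epsilon_f$.

Assumptions 1–3 are in force from here on.

### 4.1 Minimization Routine

**Algorithm 1.** Given $x_0$, $H_0\succ0$, and $\eta$, evaluate $g_0$ and repeat for $k=0,1,\dots$:

1. Set $p_k=-H_kg_k$ and choose $\alpha_k$ as in Section 4.3.
2. Set $x_{k+1}=x_k+\alpha_kp_k$ and evaluate $g_{k+1}$.
3. Choose any $\beta_k$ satisfying (6) below, and compute $H_{k+1}$ from (3).

If $g_k=0$, then $\Delta_k\le\bar\epsilon_g^2/(2m)\le\eta$, so we stop and regard all later iterates as equal to $x_k$. The routine never skips an update, resets the matrix, or measures a separate lengthened pair.

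### 4.2 Choosing The Penalty Parameter $\beta_k$

We allow any penalty parameter satisfying

$$0\le\frac1{\beta_k}\le\eta\min\{1,\alpha_k\},\qquad s_k^Ty_k+\frac1{\beta_k}\ge\frac\eta2 . \tag{6}$$

The second inequality is the SP-BFGS curvature condition of [6] with a margin. Lemma 2 below gives $t_k\ge-\eta/2$ always, and $t_k\ge6\eta$ when $\alpha_k\ne1$. Hence each of the rules

$$\beta_k=\frac1{\eta\min\{1,\alpha_k\}}\qquad\text{and}\qquad\frac1{\beta_k}=\max\Big\{0,\frac\eta2-s_k^Ty_k\Big\}$$

satisfies (6) at every iteration. In particular, negative measured curvature needs no recovery procedure.

### 4.3 Choosing The Step Size $\alpha_k$

For a trial step $s=\alpha p$, we measure the change in the objective in one of two ways, fixed for the whole run:

$$\delta(\alpha)=f(x+s)-f(x)\qquad\text{or}\qquad\delta(\alpha)=\tfrac12\big[g(x+s/2)+g(x+s)\big]^Ts .$$

The first choice requires one gradient per iteration. The second requires no function values, as in [6, Theorem 4]. Consider the tests

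$$\delta(\alpha)\le-\tfrac18\alpha q+20\eta, \tag{7}$$

$$\delta(\alpha)\ge-\tfrac34\alpha q+10\eta. \tag{8}$$

Test (7) is the relaxed Armijo condition of [1, 6], and (8) is a shifted Goldstein condition [4]. Call $\alpha$ *long* if (7) fails and *short* if (8) fails. A short step satisfies (7).

We accept $\alpha=1$ if it satisfies (7) and the weaker lower bound

$$\delta(1)\ge-\tfrac34q-20\eta. \tag{9}$$

Otherwise, we start with $\alpha=1$ and the bracket $(0,\infty)$. A long trial replaces the upper endpoint, and a short trial replaces the lower endpoint. The next trial is $2\alpha$ if the upper endpoint is infinite, and the midpoint otherwise. We accept the first trial satisfying (7) and (8).

**Lemma 2 (Properties Of The Line Search).** *The search terminates. With $\bar t=s^T[\nabla\phi(x_+)-\nabla\phi(x)]\ge0$, the accepted step satisfies*

$$\Delta_+\le\Delta-\ell/16+23\eta, \tag{10}$$

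$$t\ge\tfrac3{16}\ell-24\eta,\qquad t\ge\tfrac{31}{32}\bar t-\tfrac12\eta. \tag{11}$$

*If $\alpha\ne1$, then $t\ge6\eta$. If $\alpha>1$, then $q>40\eta$.*

*Proof.* See Appendix B.

### 4.4 Choosing The Returned Point

Since (10) permits small increases, our theorems bound $\min_{j\le k}\Delta_j$. This value can be attained, up to the noise level, without observing $\phi$.

**Lemma 3 (Returned Point).** *One can compute points $\hat x_k$ with $\phi(\hat x_k)-\phi^\star\le\min_{j\le k}\Delta_j+2\eta$. It suffices to have either the function values, or additional gradient evaluations and the value of $\bar\epsilon_g>0$.*

*Proof.* See Appendix C.

## 5 Convergence Of SP-BFGS

In this section, all statements concern Algorithm 1. They hold for every $x_0$, every $H_0\succ0$, every penalty sequence satisfying (6), and every admissible sequence of errors.

### 5.1 The Self-Correcting Property

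To exploit (5), we modify the potential. For a weight $W$ and a threshold $X>0$, let

$$Q_k=\max\Big\{1,\frac{q_k}{X\Delta_k}\Big\},\qquad V_k=P_W(B_k)-\log Q_k .$$

Also write $\log^+=\max\{0,\log\}$ and

$$\theta_k=\frac{\ell_k+\eta}{\Delta_k},\qquad r_k=\frac{\Delta_k}{q_k+\eta}.$$

**Theorem 1 (Self-Correction).** *Let $W\succeq mI$ and $a,b\ge1$. Suppose that $\Delta\ge23\eta$, that $\Delta_+\ge\eta$, and that $a^{-1}W\preceq\nabla^2\phi\preceq bW$ on the set $\{\phi-\phi^\star\le2\Delta\}$. Then*

$$V_+-V\le9b+7+\log\theta-\frac r{2a}+\log\Big[(1+2Xr)\max\{r,1/X\}\Big], \tag{12}$$

$$V_+\ge-1-\log^+(5ab^2/X). \tag{13}$$

*Proof.* See Appendix D.

The terms involving $r$ in (12) are bounded above, and by (10), $\theta$ measures the relative progress of the step. A step with very small $\theta$ therefore lowers the potential. This is so even when $y$ is dominated by noise or $s^Ty<0$.

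### 5.2 Global Linear Convergence

**Theorem 2 (Linear Convergence Without Eigenvalue Bounds).** *Let $C_1=400e^{19}$ and $k_0=P_0+3+2\log\kappa$. For all $k\ge k_0$,*

$$\min_{j\le k}\Delta_j\le\max\Big\{C_1\kappa\eta,\ \Delta_0\exp\Big(-\frac{k}{C_1\kappa}\Big)\Big\}.$$

*Proof.* See Appendix E.

Up to absolute constants, the rate and its starting time match those proved in [7] for BFGS without noise, apart from the term $\log\kappa$ in $k_0$.

For comparison with [6], use the gradient based search with $\eta=64\bar\epsilon_g^2/m$, $H_0=I/M$, and $A=MI$. Then $P_0=0$. Theorem 2 needs $O(M/m)$ iterations per digit and reaches the gap $O((M/m)\bar\epsilon_g^2/m)$. With $\Psi/\psi=M/m$, the result in [6] assumes (1), needs order $(M/m)^3$ iterations per digit, and reaches the gap $(M/m)^2\bar\epsilon_g^2/(2m)$.

### 5.3 Superlinear Convergence To The Noise Level

Our main result removes $\kappa$ from the noise term and accelerates the rate. Let $\chi(\sigma)=\min\{\sigma,\sigma^2\}$, and define

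$$\bar\Delta_j=\Delta_0\exp\Big(-\frac{\max\{j-k_0,0\}}{C_1\kappa}\Big)+(C_1\kappa+23j)\eta,\qquad S_k=1+P_\star+\sum_{j<k}\chi\big(\sigma(2\bar\Delta_j)\big).$$

These quantities depend only on the problem data and not on the run.

**Theorem 3 (Superlinear Convergence To The Noise Level).** *There are absolute constants $C_2,C_3\ge1$ such that, for all $k\ge1$,*

$$\min_{j\le k}\Delta_j\le\max\Big\{C_2\eta,\ \Delta_0\Big(\frac{C_3S_k}{k}\Big)^k\Big\}.$$

*Moreover, if $\min_{j\le k}\Delta_j>C_2\eta$, then at most $C_3S_k$ of the first $k$ iterations reject the unit step.*

*Proof.* See Appendix F.

Let $N$ be the first index with $\Delta_N\le C_2\eta$, and let $\Lambda=\log(\Delta_0/\eta)$. The limits below are taken as $\eta\to0$, with $\phi$, $x_0\ne x^\star$, and $H_0$ fixed. They are uniform over admissible errors and penalties.

**Corollary 1 (Iteration Complexity).**

1. *Under Assumptions 1–3 alone, $N$ is finite for all sufficiently small $\eta$, and $N=o(\Lambda)$.*

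2. *Suppose that $\nabla^2\phi$ is $L$-Lipschitz, and let $K=1+P_\star+L\sqrt{\Delta_0/m^3}\,(P_0+\kappa)$. For an absolute constant $C_4$ and all $k\ge1$,*
$$\min_{j\le k}\Delta_j\le\max\Big\{C_2\eta,\ \Delta_0\Big(\frac{C_4K}{k}+\frac{C_4L^2(\kappa+k)\eta}{m^3}\Big)^k\Big\}. \tag{14}$$
*Consequently, $N\le(1+o(1))\Lambda/\log\Lambda$.*

3. *If $\phi$ is quadratic, then (14) holds with $L=0$ and $K=1+P_\star$, so $N$ is finite at every noise level. For $H_0=I/m$, one has $K\le1+n\log(M/m)$.*

*Proof.* See Appendix G.

The noise threshold in part 2 is explicit. If $\Delta_0\ge\eta$ and $k=\lceil4C_4K+\log_2(\Delta_0/\eta)\rceil$, then (14) gives $N\le k$ whenever $4C_4L^2(\kappa+k)\eta\le m^3$. Setting $\eta=0$ on the right of (14) gives the form of the noise free global superlinear bound of [7].

With the gradient based search and $\eta=64\bar\epsilon_g^2/m$, the gap reached is $64C_2\bar\epsilon_g^2/m$. It does not depend on $M$, $n$, $H_0$, or $x_0$. A standard indistinguishability argument, included for completeness, shows that this order is optimal.

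**Proposition 1 (Lower Bound On The Noise Level).** *Let $\bar\epsilon_g>0$ and $M\ge3m$. For every deterministic method using noisy gradients, there is a problem satisfying Assumptions 1 and 2 on which its output has optimality gap at least $\bar\epsilon_g^2/(6m)$. The same holds if the method also uses function values and $\bar\epsilon_f\ge\bar\epsilon_g^2/m$.*

*Proof.* See Appendix H.

## 6 Final Remarks

In this paper, we showed that SP-BFGS keeps the self-correcting property of BFGS under bounded noise. This removes both conditions in (1), gives a superlinear rate, and yields the optimal order of accuracy for quadratics and for small noise.

The results have several limitations. The absolute constants are very large, so the bounds describe orders of growth and do not predict numerical performance. We count iterations and rejected unit steps, but not the trials within a line search. The guarantees concern the best iterate and the point $\hat x_k$, not the last iterate. Our line search replaces the fixed step of [6, Theorem 4], and we do not cover the combination of pure backtracking and $\beta_k\propto\|s_k\|_2$ used in the experiments of [6].

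Finally, for nonquadratic functions the noise threshold in Corollary 1 depends on $\phi$, $x_0$, and $H_0$. Above that threshold, we guarantee only the gap $O(\kappa\eta)$ of Theorem 2. We do not know whether the factor $\kappa$ is necessary there.

## Appendix A: Proof of Lemma 1

Put $h=w^THw$. We have $Hz=s$, $s^Tw=0$, and $v=\omega w+z/u$. Therefore

$$s^Tv=1,\qquad y^THy=h+\frac{t^2}u,\qquad v^THv=\omega^2h+\frac1u,\qquad Hv=\omega Hy+\frac{2\mu\omega}{u}s .$$

Expanding gives

$$
\begin{aligned}
H_+&=H-\omega(Hys^T+sy^TH)+(\gamma+\omega\gamma\,y^THy)ss^T,\\
(I-sv^T)H(I-vs^T)&=H-\omega(Hys^T+sy^TH)+(v^THv-4\mu\omega/u)ss^T .
\end{aligned}
$$

Since $\gamma-\omega=\mu\gamma\omega$ and $\omega\gamma t^2-1+4\mu\omega=\gamma\mu$, the two coefficients of $ss^T$ differ by $\gamma+\mu\gamma\omega^2h+\gamma\mu/u=R/u$. Thus

$$H_+=(I-sv^T)H(I-vs^T)+\frac Russ^T. \tag{15}$$

This is the BFGS update for the pair $(s,(u/R)v)$, whose inner product is $u/R>0$. Positive definiteness and (4) follow from the standard BFGS inverse and determinant formulas [9, Chapter 6].

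The lower bound in (5) holds because $h\ge0$. For the upper bound, note that $g_+=g+y=w+(t-\ell)z/u$. Hence

$$(I-vs^T)g_+=\big(1-\omega(t-\ell)\big)w=\omega(\ell+2\mu)w .$$

By (15), $q_+\ge\omega^2(\ell+2\mu)^2h$. Substituting this into the definition of $R$ completes the proof. ∎

## Appendix B: Proof of Lemma 2

For a trial step, write $s=\alpha p$, $\ell=\alpha q$, and $\nu=\bar\epsilon_g\|s\|_2$. Young's inequality and Assumption 3 give

$$\nu\le\frac m{64}\|s\|_2^2+\frac\eta4. \tag{16}$$

Let $\bar\delta(\alpha)$ be $\delta(\alpha)$ computed without noise. It is continuous in $\alpha$. For both choices of $\delta$, the noise bounds and convexity give

$$|\delta-\bar\delta|\le2\eta+\nu,\qquad \phi(x+s)-\phi(x)\le\bar\delta\le\nabla\phi(x+s)^Ts. \tag{17}$$

Taylor's theorem gives

$$\bar\delta=\nabla\phi(x)^Ts+c_\delta\,s^TGs, \tag{18}$$

where $G$ is a weighted average of Hessians on $[x,x+s]$. Here $c_\delta=1/2$ for the function based choice and $c_\delta=3/4$ for the gradient based choice. Consequently,

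$$\delta\ge-\ell+\frac m2\|s\|_2^2-2\nu-2\eta\ge-\ell+30\nu-10\eta. \tag{19}$$

Every trial satisfying (7) therefore has $30\nu\le\frac78\ell+30\eta$, and so

$$\nu\le\ell/32+\eta. \tag{20}$$

We first prove termination. By the first inequality in (19), all sufficiently large steps are long, so doubling stops. Suppose that bisection never stops, and let $\bar\alpha$ be the common limit of the endpoints. By (17), sufficiently small steps are not long, so $\bar\alpha>0$. Thus $\bar\alpha$ is a limit of both long and short trials. At $\bar\alpha$ we obtain

$$\bar\delta+2\eta+\nu\ge-\tfrac18\ell+20\eta,\qquad\bar\delta-2\eta-\nu\le-\tfrac34\ell+10\eta .$$

Subtracting gives $2\nu\ge\frac58\ell+6\eta$. This contradicts (20), which holds for short trials and hence at $\bar\alpha$.

Now consider the accepted step. By (7), (17), and (20),

$$\Delta_+-\Delta\le-\ell/8+22\eta+\nu\le-\ell/16+23\eta,$$

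which is (10). Similarly,

$$\delta\le g_+^Ts+2\nu+2\eta\le t-\tfrac{15}{16}\ell+4\eta .$$

If $\alpha\ne1$, then (8) gives $t\ge\frac3{16}\ell+6\eta$. If $\alpha=1$, then (9) gives $t\ge\frac3{16}\ell-24\eta$. The second inequality in (11) follows from $t\ge\bar t-2\nu$, (16), and $\bar t\ge m\|s\|_2^2$.

Finally, if $\alpha>1$, then the unit step satisfied (7) and failed (9). By (19), $-q-10\eta\le\delta(1)<-\frac34q-20\eta$, so $q>40\eta$. ∎

## Appendix C: Proof of Lemma 3

With function values, take the iterate with the smallest observed value. The loss is at most $2\bar\epsilon_f\le2\eta$.

Without function values, set $\hat x_0=x_0$. If $x_{k+1}=\hat x_k$, keep this point. Otherwise, let $d$ be the unit vector from $\hat x_k$ to $x_{k+1}$, and let $h(x)=g(x)^Td$. Choose $\hat x_{k+1}$ by the first applicable rule:

- If $h(\hat x_k)\ge-4\bar\epsilon_g$, keep $\hat x_k$.
- If $h(x_{k+1})\le-\bar\epsilon_g$, take $x_{k+1}$.
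- Otherwise, bisect the segment, keeping a left endpoint with $h<-4\bar\epsilon_g$ and a right endpoint with $h>-\bar\epsilon_g$. Take the first midpoint with $h\in[-4\bar\epsilon_g,-\bar\epsilon_g]$.

The true slopes at the two endpoints differ by more than $\bar\epsilon_g$, so bisection terminates by continuity.

Whenever the point moves, the true slope at $\hat x_{k+1}$ is nonpositive. Convexity then gives $\phi(\hat x_{k+1})\le\phi(\hat x_k)$. Unless $\hat x_{k+1}=x_{k+1}$, the true slope at $\hat x_{k+1}$ is at least $-5\bar\epsilon_g$. Strong convexity then gives

$$\phi(\hat x_{k+1})\le\phi(x_{k+1})+\frac{25\bar\epsilon_g^2}{2m}\le\phi(x_{k+1})+\eta .$$

The claim follows by induction. ∎

## Appendix D: Proof of Theorem 1

Change variables by $x\mapsto W^{1/2}x$. Gradients are multiplied by $W^{-1/2}$, and $B$ becomes $W^{-1/2}BW^{-1/2}$. The scalars in (2), the function $\delta$, and the form of (3) are unchanged. Write $|\cdot|$ for the Euclidean norm in the new coordinates. Since $W\succeq mI$, each gradient error has norm at most $\sqrt\eta/8$.

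By (10), $\Delta_+\le2\Delta$. The Hessian bounds therefore hold on a convex set containing $x$, $x_+$, and $x^\star$.

**The trace.** Let $\bar y=\nabla\phi(x_+)-\nabla\phi(x)$, so that $|\bar y|^2\le b\bar t$. Since $t\le D$ and $\eta\le2D$, (11) gives $\bar t\le\frac{64}{31}D\le\frac94D$. Also $|y-\bar y|\le\sqrt\eta/4\le\sqrt D/2$. Hence $|y|^2\le4bD$.

By the Cauchy–Schwarz inequality, $|uy+2\mu z|^2\le(u+2\mu)(u|y|^2+2\mu|z|^2)$. Combine this with the lower bound in (5), the inequality $\omega\le1/D$, and the identity $4\mu\omega^2D=1-\omega^2t^2$. We obtain

$$\frac uR|v|^2\le\frac{\omega^2D\,|uy+2\mu z|^2}{u(u+\mu)}\le\frac{2|y|^2}{D}+(1-\omega^2t^2)\Big(1-\frac{u}{2(u+\mu)}\Big)\frac{|z|^2}{u}.$$

Both factors in parentheses lie in $[0,1]$, and $|z|^2/u=|g|^2/q$. If $\alpha=1$, then $u=q$, and we use the second factor. If $\alpha\ne1$, then $t\ge6\eta\ge6\mu$, so the first factor is at most $7/16$. In either case, (4) gives

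$$\operatorname{Tr}B_+-\operatorname{Tr}B\le8b-\frac{|g|^2}{2(q+\eta)}.$$

Strong convexity on $[x,x^\star]$ gives $|\nabla\phi(x)|^2\ge2\Delta/a$. Thus $|g|^2\ge\frac12|\nabla\phi(x)|^2-\eta/64\ge\Delta/a-\eta/64$, and

$$\operatorname{Tr}B_+-\operatorname{Tr}B\le9b-\frac r{2a}. \tag{21}$$

**The determinant.** We claim that

$$R\le e^7\,\frac{\ell+\eta}{q+\eta}\Big(1+\frac{q_+}{q+\eta}\Big). \tag{22}$$

First suppose that $q\ge\eta$. By (11), $\ell+\eta\le\frac{16}3t+129\eta\le264D$. By (6), $\mu\le\eta\ell/q$, so $u+\mu\le\ell(\ell+\eta)/q$. Since $u/(\ell+2\mu)^2\le1/q$, (5) gives

$$R\le\frac{u+\mu}{D}\Big(1+\frac{q_+}q\Big)\le264\,\frac\ell q\Big(1+\frac{q_+}q\Big).$$

Now use $1/q\le2/(q+\eta)$ and $1056<e^7$.

Next suppose that $q<\eta$. Lemma 2 gives $\alpha\le1$, so $u\le\ell<\eta$ and $\mu u/(\ell+2\mu)^2\le1/8$. Hence $R\le4+q_+/(4\eta)$. This also implies (22), because $q+\eta<2\eta$.

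**The potential.** We have $q_+\le X\Delta_+Q_+\le2X\Delta Q_+$, so (22) gives $R\le e^7\theta r(1+2Xr)Q_+$. We also have $rQ\le\max\{r,1/X\}$. Substituting these bounds and (21) into

$$V_+-V=\operatorname{Tr}B_+-\operatorname{Tr}B+\log\frac{RQ}{Q_+} \tag{23}$$

proves (12).

For (13), let $\lambda_i$ be the eigenvalues of $H_+$. Each term of $P_W(B_+)=\sum_i(\lambda_i^{-1}+\log\lambda_i-1)$ is nonnegative, so $P_W(B_+)\ge\log^+\lambda_{\max}-1$. Moreover,

$$|\nabla\phi(x_+)|^2\le b^2|x_+-x^\star|^2\le2ab^2\Delta_+ .$$

Since $\Delta_+\ge\eta$, it follows that $|g_+|^2\le5ab^2\Delta_+$. Thus $\log Q_+\le\log^+\lambda_{\max}+\log^+(5ab^2/X)$, which proves (13). ∎

## Appendix E: Proof of Theorem 2

We may assume that $\Delta_j>C_1\kappa\eta$ for all $j\le k$. Apply Theorem 1 with $W=A$, $a=\kappa$, $b=1$, and $X=1/\kappa$. For every $\rho>0$,

$$-\rho/2+\log\big[(1+2\rho)\max\{\rho,1\}\big]\le2 .$$

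Indeed, the left side is at most $\log3$ for $\rho\le1$, and at most $-\rho/2+\log(3\rho^2)\le\log48-2$ for $\rho\ge1$. Taking $\rho=r_j/\kappa$ in (12) gives

$$V_{j+1}-V_j\le18+\log(\kappa\theta_j).$$

We have $V_0\le P_0$ and, by (13), $V_k\ge-3-2\log\kappa$. Summing gives $\sum_{j<k}\log(\kappa\theta_j)\ge-18k-k_0\ge-19k$. By the arithmetic–geometric mean inequality, $\sum_{j<k}\theta_j\ge e^{-19}k/\kappa$. Finally, (10) gives

$$\log\frac{\Delta_k}{\Delta_0}\le\sum_{j<k}\Big(-\frac{\theta_j}{16}+\frac{24\eta}{\Delta_j}\Big)\le-\frac{25k}{C_1\kappa}+\frac{24k}{C_1\kappa}=-\frac{k}{C_1\kappa}.\qquad∎$$

## Appendix F: Proof of Theorem 3

Take $W=A_\star$ and $X=e^{30}$, and use the coordinates of Appendix D. For one iteration, write

$$\sigma=\sigma(2\Delta),\qquad\zeta=\frac{\Delta_+}{\Delta}+\mathbf 1\{\alpha\ne1\}.$$

We show that there are absolute constants $c,C>0$ and $C_2\ge369$ such that

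$$V_+-V\le-c\,\zeta+C\chi(\sigma)\qquad\text{whenever }\Delta,\Delta_+\ge C_2\eta. \tag{24}$$

Under this hypothesis, (10) gives $\zeta\le3$ and $\theta\le17$, and Theorem 1 applies with $a=b=1+\sigma$. Let $\bar\sigma\in(0,1]$ be an absolute constant, to be fixed in Case 3.

**Case 1: $\sigma\ge\bar\sigma$.** Substituting $r=(1+\sigma)\rho$ shows that the last two terms of (12) sum to at most $2\log(1+\sigma)$ plus an absolute constant. Hence $V_+-V$ is at most an absolute constant times $1+\sigma$. Since $\chi(\sigma)\ge\bar\sigma^2(1+\sigma)/2$ and $\zeta\le3$, (24) holds for any $c\le1$ once $C$ is large enough.

**Case 2: $\sigma<\bar\sigma$ and the step is badly scaled.** If $r\le1/X$, then (12) gives

$$V_+-V\le25+\log17+\log3-30<-1 .$$

If $r>1/X$, it gives

$$V_+-V\le25+\log\theta-r/4+\log[(1+2Xr)r].$$

The terms involving $r$ are bounded above and tend to $-\infty$ as $r\to\infty$. There are therefore absolute constants $\bar r,\bar\theta>0$, independent of $\bar\sigma$ and $C_2$, such that $V_+-V\le-1\le-\zeta/3$ whenever $r\le1/X$, $r\ge\bar r$, or $\theta\le\bar\theta$.

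**Case 3: $\sigma<\bar\sigma$, $1/X<r<\bar r$, and $\theta>\bar\theta$.** Put $\varepsilon=\sigma+\sqrt{\eta/\Delta}$. Below, the constants in $O(\cdot)$ and $\asymp$ depend only on $X$, $\bar r$, and $\bar\theta$. The estimates hold once $\varepsilon$ is below a threshold depending on these three numbers. We ensure this by taking $\bar\sigma$ small and $C_2$ large.

Since $\mu\le\eta\le\varepsilon^2\Delta$, the bounds on $r$ and $\theta$ give

$$q\asymp\ell\asymp u\asymp\Delta,\qquad\alpha\asymp1,\qquad Q=1 .$$

On the set $\{\phi-\phi^\star\le2\Delta\}$, the Hessian is within $\sigma$ of $I$ in operator norm. With $d=x-x^\star$, it follows that

$$|d|^2=2\Delta(1+O(\varepsilon)),\qquad|g-d|=O(\varepsilon\sqrt\Delta). \tag{25}$$

Thus $|g|\asymp|z|\asymp\sqrt\Delta$. From $\ell/|g|\le|s|\le|d|+|x_+-x^\star|$ we get $|s|\asymp\sqrt\Delta$. Then $|y-s|\le\sigma|s|+\sqrt\eta/4=O(\varepsilon\sqrt\Delta)$, and so $t\asymp\Delta$.

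By Lemma 1 and $q_+\le2X\Delta Q_+$,

$$\frac uR|v|^2\le\frac{|y+2\mu z/u|^2}{t}=\frac{|y|^2}t+O(\varepsilon^2),\qquad R\le\frac{u+\mu+\mu q_+/q}{t}\le\frac ut\big(1+O(\varepsilon^2)\big)Q_+ .$$

Hence (23) reduces, up to a second order error, to the BFGS expression of [3]:

$$V_+-V\le E(y)-E(z)+O(\varepsilon^2),\qquad E(\hat y)=\frac{|\hat y|^2}{s^T\hat y}-1-\log\frac{s^T\hat y}{|s|^2}.$$

Writing $\hat y=\lambda s+\hat y_\perp$ with $s^T\hat y_\perp=0$ gives

$$E(\hat y)=\lambda-1-\log\lambda+\frac{|\hat y_\perp|^2}{\lambda|s|^2}.$$

When $\lambda\asymp1$, this is $\asymp|\hat y-s|^2/|s|^2$. That condition holds for both $y$ and $z$. Since $z-s=-\alpha(g+p)$, we conclude that for an absolute constant $c'>0$,

$$V_+-V\le-c'\xi^2+O(\varepsilon^2),\qquad\text{where }\xi=|g+p|/\sqrt\Delta. \tag{26}$$

We next show that $\zeta=O(\xi^2+\varepsilon^2)$. Since $\zeta\le3$, it suffices to consider $\xi+\varepsilon$ below a small absolute constant. By (25),

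$$|x+p-x^\star|=|d+p|=O\big((\xi+\varepsilon)\sqrt\Delta\big).$$

Every boundary point $x'$ of $\{\phi-\phi^\star\le2\Delta\}$ satisfies $2\Delta\le\frac{1+\sigma}2|x'-x^\star|^2\le|x'-x^\star|^2$. This set therefore contains the ball of radius $\sqrt{2\Delta}$ about $x^\star$. It thus contains $x+p$ and the segment $[x,x+p]$.

Both $q=-g^Tp$ and $|p|^2$ equal $2\Delta(1+O(\xi+\varepsilon))$. By (18) and the noise bounds,

$$\delta(1)=-q+c_\delta|p|^2+O(\varepsilon\Delta)=-\big(1-c_\delta+O(\xi+\varepsilon)\big)q .$$

As $1-c_\delta\in\{1/4,1/2\}$, tests (7) and (9) hold, and $\alpha=1$. Hence $\zeta=\Delta_+/\Delta\le|d+p|^2/\Delta=O(\xi^2+\varepsilon^2)$, as claimed.

Now (26) gives $V_+-V\le-c''\zeta+O(\sigma^2+\eta/\Delta)$ for an absolute constant $c''>0$. Since $\Delta_+\ge C_2\eta$, we have $\eta/\Delta\le\zeta/C_2$. Enlarging $C_2$ absorbs this term. This fixes $\bar\sigma$ and $C_2$, and completes the proof of (24).

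**Summation.** We may assume that $\Delta_j>C_2\eta$ for all $j\le k$. By (10) and Theorem 2,

$$\Delta_j\le\min_{i\le j}\Delta_i+23j\eta\le\bar\Delta_j .$$

For every $\sigma\ge0$, we have $\log^+(5(1+\sigma)^3/X)\le3\chi(\sigma)$. Thus (13) gives $V_k\ge-1-3\chi(\sigma(2\bar\Delta_{k-1}))$, while $V_0\le P_\star$. Summing (24) yields

$$\sum_{j<k}\Big(\frac{\Delta_{j+1}}{\Delta_j}+\mathbf 1\{\alpha_j\ne1\}\Big)\le C_3S_k .$$

This bounds the number of rejected unit steps. Applying the arithmetic–geometric mean inequality to the ratios $\Delta_{j+1}/\Delta_j$ gives $\Delta_k\le\Delta_0(C_3S_k/k)^k$. ∎

## Appendix G: Proof of Corollary 1

For part 1, fix $\vartheta>0$ and take $k=\lceil\vartheta\Lambda\rceil$. As $\eta\to0$, we have $k\to\infty$ and $k\eta\to0$. Hence $\max_{\sqrt k\le j<k}\bar\Delta_j\to0$. Since $\sigma(\cdot)$ is bounded and tends to zero at zero, $S_k/k\to0$. For small $\eta$, it follows that $(C_3S_k/k)^k\le e^{-k/\vartheta}\le\eta/\Delta_0$, so $N\le k$. As $\vartheta$ is arbitrary, $N=o(\Lambda)$.

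For part 2, $\phi(x)-\phi^\star\le\rho$ implies $\|\nabla^2\phi(x)-A_\star\|_2\le L\sqrt{2\rho/m}$. Both matrices are at least $mI$, so $\sigma(\rho)\le L\sqrt{2\rho/m^3}$. For $j<k$, we therefore have $\sigma(2\bar\Delta_j)\le\sigma_j'+\sigma''$, where

$$\sigma_j'=2L\sqrt{\frac{\Delta_0}{m^3}}\exp\Big(-\frac{\max\{j-k_0,0\}}{2C_1\kappa}\Big),\qquad\sigma''=2L\sqrt{\frac{(C_1\kappa+23k)\eta}{m^3}} .$$

Considering which summand is larger gives $\chi(\sigma_j'+\sigma'')\le2\sigma_j'+4(\sigma'')^2$. The exponentials sum to at most $k_0+2+2C_1\kappa=O(P_0+\kappa)$. Thus

$$S_k=O\big(K+kL^2(\kappa+k)\eta/m^3\big),$$

which proves (14). For $k=\lceil(1+\vartheta)\Lambda/\log\Lambda\rceil$, the base of the power in (14) is $O(1/k)$ as $\eta\to0$. The power is then at most $\exp(-(1+\vartheta-o(1))\Lambda)$, so $N\le k$ for small $\eta$.

For part 3, take $L=0$. If $B_0=mI$, the eigenvalues of $A_\star^{-1}B_0$ lie in $[m/M,1]$, and so $P_\star\le n\log(M/m)$. ∎

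## Appendix H: Proof of Proposition 1

Let $x^{(1)}$ denote the first coordinate of $x$, and define

$$\phi_\pm(x)=m\|x\|_2^2\pm\frac{\bar\epsilon_g^2}{m}\sin\Big(\frac{mx^{(1)}}{\bar\epsilon_g}\Big).$$

Both Hessians lie between $mI$ and $3mI$. The observations $g(x)=2mx$ and $f(x)=m\|x\|_2^2$ are admissible for both functions, so the method returns the same point $\hat x$ for both.

Since $\phi_\pm(0)=0$ and $\|\nabla\phi_\pm(0)\|_2=\bar\epsilon_g$, a gradient step from the origin with step size $1/(3m)$ shows that $\phi_\pm^\star\le-\bar\epsilon_g^2/(6m)$. On the other hand, $\phi_+(\hat x)+\phi_-(\hat x)\ge0$. At least one of the two gaps is therefore at least $\bar\epsilon_g^2/(6m)$. ∎
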